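\documentclass[a4paper]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\DOM}{\mathrm{DOM}}
\newcommand{\isu}{\mathrm{isu}}
\newcommand{\src}{\mathrm{src}}
\newcommand{\perf}{\mathrm{perf}}
\newcommand{\po}{<_{\mathrm{po}}}
\newcommand{\ld}{\mathrm{ld}}
\newcommand{\st}{\mathrm{st}}
\newcommand{\delays}{\mathrm{delays}}
\newcommand{\batches}{\mathrm{batches}}
\newcommand{\wid}{\mathrm{width}}
\newcommand{\threads}{\mathrm{threads}}
\newcommand{\mem}[1]{\mathtt{mem}[#1]}
\newcommand{\asrt}{\mathtt{assert}\ }
\newcommand{\prog}{\mathcal{P}}

\title{One More Batch Is Enough:\\ A No-Gap Theorem for Non-Speculative\\ Store-Atomic Memory Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Verifiers for relaxed memory often bound the amount of reordering.
A program is robust if bound zero, sequential consistency, loses no traces.
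The locality and singularity theorems of Derevenetc, Meyer, and Schweizer show that very little reordering is needed to refute robustness.
They do not say where to stop when the program is not robust.

We prove that these theorems are the lowest level of a general law.
It applies to programs with loads, stores, and fences, over any data domain, under store-atomic models that respect dependencies and do not speculate on branches or addresses.
Call a group of delayed accesses of one thread that take effect together a batch.
If $k+1$ batches yield no more traces than $k$ batches, then $k$ batches yield all traces.
One may count the batches in total, or those that a thread has open at the same time.
For models given by a reordering table with a full fence, we determine when single accesses can replace batches.
This is possible exactly if singularity holds, and singularity holds exactly if the table avoids one pattern of three accesses.

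For finite-state programs and table models, we decide in EXPSPACE whether $k$ open batches per thread suffice ($k$ in unary).
If they do, reachability is in PSPACE.
For TSO and PSO, it is PSPACE-complete whether a given buffer capacity suffices, and undecidable whether some number of open batches suffices.
\end{abstract}

\section{Introduction}
Relaxed memory makes verification expensive.
For finite-state programs, reachability is PSPACE-complete under sequential consistency (SC), but it is not primitive recursive under the store-buffer models TSO and PSO~\cite{ABBM10}.
Many tools therefore limit the size of the buffers, the number of reorderings, or the number of context switches~\cite{DMVY15,JK15,ABP11}.
A bug found within the limit is real.
If no bug is found, one would like to know whether a higher limit can make a difference.

For the lowest limit, this question is known as \emph{robustness}: does every relaxed computation have the trace of an SC computation~\cite{SS88,BMM11}?
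Derevenetc, Meyer, and Schweizer~\cite{DMS17} proved two theorems about it, in a framework that covers TSO, PSO, and an approximation of PGAS clusters.
By \emph{locality}, a non-robust program has a violation in which one thread delays stores.
By \emph{singularity}, one delayed store suffices if there are no lightweight fences.
Their paper closes by asking which conditions on a memory model lead to such properties.

A correct program need not be robust, and a single harmless reordering makes the robustness theory inapplicable to it.
But singularity can be read in a way that makes sense for all programs.
It says that if one delay adds nothing to zero delays, then no number of delays adds anything.
In this paper, we ask whether zero can be replaced by an arbitrary $k$.
Could the set of traces stand still between $k$ and $k+1$, and grow again later?
We call this a \emph{gap}.

Our first result is that there are no gaps when delays are counted in batches.
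A batch is a group of delayed accesses of one thread that are performed together.
\emph{If $k+1$ batches yield the same traces as $k$ batches, then $k$ batches yield all traces.}
The result follows from a stronger one, Theorem~\ref{thm:local}, in which SC is replaced by almost any under-approximation.
Whatever the under-approximation misses, it misses something that is just one batch away.
The theorem holds for store-atomic models that respect dependencies and do not speculate on branches or addresses.
These include the whole framework of~\cite{DMS17} and models that delay loads.
Programs consist of loads, stores, fences, and local commands, over an arbitrary data domain.

Our second result answers the closing question of~\cite{DMS17} for singularity, within the class of models given by a reordering table with a full fence.
\emph{Singularity holds if and only if the number of delayed accesses never has gaps, and this is the case if and only if the table avoids a pattern of three accesses} (Theorem~\ref{thm:single}).
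So whenever singularity holds, it holds at all levels.
For PSO, it follows that a buffer capacity is sufficient as soon as one more place per buffer adds no trace.

Our third contribution is algorithmic and concerns finite-state programs under table models.
Call a program \emph{$k$-robust} if all its traces can be obtained with at most $k$ batches open per thread at any time.
For $k=0$ this is robustness.
Already for $k=1$ the class contains programs that no finite buffer capacity covers.
We show that $k$-robustness is decidable and that it puts reachability into PSPACE, for $k$ in unary (Theorem~\ref{thm:decide}).
Raising $k$ step by step finds the least sufficient value whenever one exists.
For TSO and PSO, this is all one can ask for: the existence of such a value is undecidable (Theorem~\ref{thm:undec}).

The main text explains the constructions.
The appendix contains all proofs that are not given there.

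\section{Related Work}
Trace-based robustness goes back to Shasha and Snir~\cite{SS88}.
Locality was proved for TSO in~\cite{BMM11} and turned into a reduction to SC-reachability in~\cite{BDM13}.
The work closest to ours is~\cite{DMS17}.
We take two ideas from it: to minimize a violation lexicographically, and to let the minimization change the trace.
The arguments there follow a happens-before cycle.
Above level zero, a cycle no longer certifies a violation, so we need a different argument.
Figure~\ref{fig:results} compares the results.

\begin{figure}[t]
\centering
\begin{tabular}{l||c|c|c|}
Memory model & \ Singularity\ & \ No gaps in delays\ & \ No gaps in batches\ \\
\hline\hline
TSO & no \cite{DMS17} & no & \textbf{yes}\\ \hline
PSO & yes \cite{DMS17} & \textbf{yes} & \textbf{yes}\\ \hline
PSO $+$ \texttt{fence} & no \cite{DMS17} & no & \textbf{yes}\\ \hline
Table models & \ \textbf{iff no drag}\ & \textbf{iff no drag} & \textbf{yes}\\ \hline
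\end{tabular}
\caption{Results of this paper are in bold. Drags are defined in Section~\ref{sec:single}.}
\label{fig:results}
\end{figure}

Robustness is in PSPACE for Power~\cite{DM14}, for release/acquire~\cite{LM19}, and, by a recent metatheorem, for all prefix-closed models definable in Kleene algebra with tests~\cite{CSAP26}.
A related approach via treewidth is developed in~\cite{CP26}.
These works cover models that we do not, but they compare a model with SC only.
Like~\cite{BM08}, they rely on violations that become SC when a last event is deleted.
This does not control the number of delays, as Section~\ref{sec:example} shows.

Bounded analyses for store buffers are presented in~\cite{ABP11,DMVY15,JK15}.
Our representation of a batch by its last value per address follows~\cite{ABP11,BDM13}.
In~\cite{BCDM15}, robustness violations guide the lazy introduction of store buffering.
Narayan et al.~\cite{NSA16} propose to enlarge TSO buffers until a projection of the reachable states is stable.
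Our criterion concerns traces and does not rely on theirs.
Convergence tests for context bounds and scheduler delays under SC are studied in~\cite{LWR21,JW21}.

For communicating automata, the sufficiency of a given bound is studied in~\cite{GKM07,BEJQ18}, and our test for buffer capacities is in this spirit.
That field also shows that gaps are a real danger.
Finkel and Lozes~\cite{FL17} refuted the claim that equal send traces at channel bounds zero and one imply equal send traces at all bounds.
We are not aware of an earlier no-gap theorem for relaxed-memory traces above level zero.

\section{Gaps on Two Examples}\label{sec:example}
The first program runs under PSO and has $n$ writers and one reader:
\begin{align*}
t_i:\quad &\mem{x}\leftarrow i;\ \ \mem{y_i}\leftarrow 1 \qquad (1\le i\le n)\\
t_r:\quad &r\leftarrow\mem{y_1};\ \asrt r=1;\ \dots;\ r\leftarrow\mem{y_n};\ \asrt r=1;\ \ r\leftarrow\mem{x}.
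\end{align*}
Let the last load return the initial value.
Then every writer has delayed its store to $x$, so the trace needs $n$ delays, in $n$ different threads.
If we delete the last load, the remaining trace is SC.
Deleting events thus takes us from cost $n$ to cost $0$ in one step.
Nevertheless, there is no gap.
If the last load misses only the last $j$ stores to $x$, the trace costs exactly $j$.
The intermediate costs come from traces in which \emph{other values are read}.
In general, other values may change the control flow, and a proof has to find a place where they do not.

The second program runs under TSO:
\begin{align*}
t_1:\quad &\mem{x}\leftarrow 1;\ \ \underbrace{\mem{y}\leftarrow 1;\ \dots;\ \mem{y}\leftarrow 1}_{n\text{ times}};\ \ r\leftarrow\mem{z}\\
t_2:\quad &\mem{z}\leftarrow 1;\ \ \mathtt{scfence};\ \ r\leftarrow\mem{x}.
\end{align*}
The only non-SC trace is the one in which both loads return $0$.
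Since the buffer is FIFO, it needs all $n+1$ stores of $t_1$ to be delayed.
So for the number of delays, and for the buffer capacity, TSO has arbitrarily long gaps.
But the $n+1$ stores can go to memory together, as one batch.
If we replace the stores to $y$ by a loop with a nondeterministic exit, no buffer capacity yields all traces, while one batch still does.

\section{Concurrent Programs}
\paragraph{Syntax}
We use the language of~\cite{DMS17}.
A program $\prog$ has finitely many threads and a possibly infinite domain $\DOM\ni 0$ of values and addresses.
A thread is a finite graph with an initial label.
Its edges carry loads $r\leftarrow\mem{e}$, stores $\mem{e}\leftarrow e'$, assignments $r\leftarrow e$, conditions $\asrt e$, or fences, which may have address expressions as arguments.
Expressions apply total functions to the registers of the thread.
A failing assert blocks.
Registers and memory start at $0$.
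Loads and stores may be tagged with a \emph{mode}, such as release or acquire.

\paragraph{Semantics}
We describe a model by a global memory order and thread-local restrictions on it, in the style of~\cite{SPARC94,AM06,ZVWAA18}.

A \emph{run} of a thread is a finite path from the initial label that is empty or ends with a load or store.
Each address expression on the path is annotated with an element of $\DOM$.
The occurrences of loads and stores are the \emph{accesses} of the run, and the last one is called \emph{final}.
A \emph{skeleton} consists of one run per thread.
We write $a\po b$ if $a$ comes before $b$ in the same run.
An expression in a run \emph{depends} on a load $a$ if the result of $a$ flows into it, syntactically, through registers and assignments.
Load $a$ \emph{guards} access $b$ if some assert or address expression of the run, no later than $b$, depends on $a$.

\begin{definition}[Model]\label{def:model}
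A \emph{model} assigns to every run a relation ${\prec}\subseteq{\po}$, where $a\prec b$ is read as ``$b$ waits for $a$''.
A prefix of a run receives the restriction of this relation.
For $a\po b$, we require $a\prec b$ in the following cases.
\begin{itemize}\setlength{\itemindent}{1.4em}
\item[(M1)] $a$ and $b$ have the same address, and either $b$ is a store, or both are loads with no store to this address between them.
\item[(M2)] $b$ is a store whose value expression depends on $a$, or $b$ is a load and the last store before $b$ in the run to the address of $b$ is such a store.
\item[(M3)] $a$ guards $b$.
\end{itemize}
\end{definition}
Condition (M1) gives coherence, (M2) says that values are computed before they are used, and (M3) excludes speculation.

An enumeration $\sigma$ of the accesses of a skeleton is \emph{admissible} if it respects $\prec$.
For a load $r$, let $V_\sigma(r)$ be the set of stores to its address that precede $r$ in $\sigma$ or in $\po$.
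The \emph{source} $\src_\sigma(r)$ is the element of $V_\sigma(r)$ that comes last in $\sigma$, if there is one.
A load returns the value of its source, and $0$ if it has none.
By (M1), a source from the thread of $r$ is the last store to the address before $r$ in the run.
Only such a source can follow $r$ in $\sigma$, which models an early read from a buffer.
By (M2), the value of the source of $r$ therefore depends only on loads that precede $r$ in $\sigma$.
Hence all values are well defined, and they are determined by the skeleton and the sources.

An admissible $\sigma$ is a \emph{schedule} if, with these values, all asserts hold and all address annotations are correct.
Its \emph{trace} $\Tr(\sigma)$ consists of the skeleton, the sources, and the \emph{store order}, in which $\sigma$ lists the stores to each address.
We write $\Tr(\prog)$ for the set of traces of all schedules.

\paragraph{Instances}
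In all of the following models, accesses after an \texttt{scfence} wait for accesses before it.
Under \textbf{PSO}, every access waits for all earlier loads.
Under \textbf{TSO}, stores also wait for all earlier stores.
The framework of~\cite{DMS17} is PSO with a lightweight \texttt{fence} that takes a list of addresses.
Stores after this fence wait for the stores before it that go to a listed address.
Definition~\ref{def:model} also admits models in which loads are overtaken.

\section{Robustness}
We first describe all schedules of a given trace $G$.
Write $a\to_G b$, and call this a \emph{constraint}, in each of the following cases:
\begin{itemize}
\item $a\prec b$;
\item $a$ is before $b$ in the store order;
\item $a$ is the source of $b$ and belongs to another thread;
\item $a$ is a load and $b$ is a store to the same address that follows the source of $a$ in the store order, or any store to this address if $a$ has no source (a \emph{conflict}).
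\end{itemize}

\begin{lemma}[Constraints]\label{lem:con}
Let $G\in\Tr(\prog)$.
An enumeration of the accesses of $G$ is a schedule with trace $G$ if and only if it respects $\to_G$.
\end{lemma}

\subsection{Levels of Robustness}
A computation records how a schedule deviates from the program order.
It is a sequence of \emph{direct steps} $a$, \emph{issue steps} $\isu_a$, and \emph{flushes} $[U]$.
Here $U$ is a non-empty set of accesses of one thread, called a \emph{batch}.
We require the following.
\begin{enumerate}
\item Every access of the skeleton has exactly one direct or issue step, which we call its \emph{step}. The steps of each thread occur in program order.
\item The batches partition the issued accesses, and each flush follows the steps of its members.
\item Deleting the issue steps and expanding every flush in program order yields a schedule. Its trace is the trace of the computation.
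\end{enumerate}
An access is \emph{performed} by its direct step or by its flush.
Issued accesses are called \emph{delayed}, and they are \emph{pending} until they are performed.
A batch is \emph{open} from the first step of a member until its flush.
A computation is \emph{unit} if all its batches are singletons.

Every schedule has a \emph{lazy} computation.
To obtain it, go through the schedule.
If the next access has been issued, flush it.
Otherwise, issue those of its $\po$-predecessors that have no step yet, and perform it directly.
The lazy computation is unit, and it delays exactly the accesses that are overtaken by a later access of their thread.

We use four cost functions on computations $\tau$:
\begin{align*}
\delays(\tau)&:=\text{number of delayed accesses},\\
\batches(\tau)&:=\text{number of batches},\\
\wid(\tau)&:=\text{maximal number of batches of one thread open at the same time},\\
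\threads(\tau)&:=\text{number of threads that delay an access}.
\end{align*}
For a cost function $c$, let $\Tr^c_k(\prog)$ be the set of traces of computations with $c(\tau)\le k$.
In all four cases, $\Tr^c_0(\prog)$ is the set of SC traces.
We say that $c$ \emph{has no gaps} in a model if, for all programs $\prog$ and all $k\ge 0$,
\[
\Tr^c_{k+1}(\prog)=\Tr^c_k(\prog)\quad\text{implies}\quad \Tr^c_k(\prog)=\Tr(\prog).
\]
A program is \emph{$k$-robust} if $\Tr^{\wid}_k(\prog)=\Tr(\prog)$, and \emph{robust} if it is $0$-robust.

The proofs use only one property of a bound: it does not restrict SC steps at the end of a computation.

\begin{definition}[Budget]
A \emph{budget} is a set $B$ of computations of $\prog$ that contains the empty computation and has the following property.
If $\rho\in B$ and $\rho\cdot a$ is a computation, for a direct step $a$, then $\rho\cdot a\in B$.
A \emph{violation} of $B$ is a schedule or computation whose trace is not in $\Tr(B)$.
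\end{definition}
The computations with $c(\tau)\le k$ form a budget.
So do the computations of any model with a larger relation $\prec$.

\subsection{Tails}
Write a non-empty schedule as $\sigma=\alpha\cdot f\cdot\beta$, where $f$ is the last access in $\sigma$ that is final in its run.
We call $\beta$ the \emph{tail}.
Every access in the tail has been overtaken by the final access of its own thread.
This makes the tail the place we were looking for in Section~\ref{sec:example}.
The values read there come too late to influence the control flow.

\begin{lemma}[Tail]\label{lem:tail}
Let $\sigma=\alpha\cdot f\cdot\beta$ be a schedule with tail $\beta$.
\begin{enumerate}
\item[(i)] If $\delta$ is a permutation of $f\cdot\beta$ and $\alpha\cdot\delta$ is admissible, then $\alpha\cdot\delta$ is a schedule. The loads in $\alpha$ keep their sources.
\item[(ii)] If $\beta$ is empty and $\sigma$ violates a budget $B$, then $\alpha$ is a schedule that violates $B$.
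\end{enumerate}
\end{lemma}
\begin{proof}
(i) For a load $r$ in $\alpha$, the set $V(r)$ does not change.
Neither does its order, because its elements outside $\alpha$ belong to the thread of $r$ and are ordered by (M1).
So $r$ keeps its source.
The value of this source depends only on loads before $r$.
By induction along $\alpha$, all loads in $\alpha$ keep their values.
Now let an assert or address expression depend on a load $a$.
Then $a$ guards the final access of its run.
By (M3), $a$ precedes this access in $\sigma$, and so it lies in $\alpha$.
Hence all asserts and address expressions evaluate as before.

(ii) Cut the run of $f$ back to its previous access, or to the empty run.
Since $f$ lies in no set $V_\sigma(r)$, no source or value changes, and $\alpha$ is a schedule.
Suppose $\rho\in B$ has the trace $\Tr(\alpha)$.
The constraints of $\Tr(\sigma)$ are those of $\Tr(\alpha)$ together with constraints that end in $f$.
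By Lemma~\ref{lem:con}, $\rho\cdot f$ is a computation with trace $\Tr(\sigma)$.
It belongs to $B$, a contradiction.\qed
\end{proof}

\section{Locality at Every Level}
Let $\rho$ be a computation and $U$ a non-empty set of accesses of one thread.
To \emph{postpone} $U$, turn the direct steps of its members into issue steps, remove its members from all batches, drop the flushes that become empty, and append $[U]$.
We denote the resulting sequence by $\rho\triangleright U$.

\begin{theorem}[One More Batch]\label{thm:local}
Consider a model as in Definition~\ref{def:model}, a program $\prog$, and a budget $B$.
If $\Tr(B)\neq\Tr(\prog)$, then there are $\rho\in B$ and $U$ such that $\rho\triangleright U$ is a computation that violates $B$.
\end{theorem}

The plan is to take a minimal violation, move its last accesses forward, and obtain a trace within the budget.
The difficulty is that the budget then hands us \emph{some} computation of the new trace.
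It may look nothing like the schedule we started from.
The next proposition shows that this does not matter.
A \emph{block} is a non-empty contiguous part of a schedule that consists of accesses of one thread in program order.

\begin{proposition}[Postponing]\label{prop:post}
Let $\sigma$ be a schedule that ends with a block $U$.
Let $\sigma'$ be a schedule of the same skeleton that orders the accesses outside $U$ as $\sigma$ does.
For every computation $\rho$ with trace $\Tr(\sigma')$, the sequence $\rho\triangleright U$ is a computation with trace $\Tr(\sigma)$.
\end{proposition}

\begin{proof}[of Theorem~\ref{thm:local}]
Violations are non-empty.
Among the schedules that violate $B$, choose $\sigma=\alpha\cdot f\cdot\beta$ such that $(|\sigma|,|\beta|,m)$ is lexicographically minimal.
Here $m$ is the least number of blocks into which the tail can be cut, say $\beta=U_1\cdots U_m$.
By Lemma~\ref{lem:tail}(ii), we have $m\ge 1$.
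Let $U:=U_m$ belong to thread $t$.
We define $\sigma'$ as follows.
\begin{itemize}
\item If some $U_j$ with $j<m$ belongs to $t$, take the largest such $j$. Remove $U$ from the end and replace $U_j$ by $U_j\cup U$, listed in program order.
\item Otherwise, let $\sigma':=\alpha\cdot U\cdot f\cdot U_1\cdots U_{m-1}$.
\end{itemize}
Whenever two accesses of one thread change their order, they end up in program order.
In the second case, this holds because $f$ is final.
So $\sigma'$ is admissible, and it is a schedule by Lemma~\ref{lem:tail}(i).
In the first case, the tail keeps its length and has fewer blocks.
In the second case, it becomes shorter.
By minimality, $\Tr(\sigma')$ is the trace of some $\rho\in B$.
By Proposition~\ref{prop:post}, $\rho\triangleright U$ is a computation with trace $\Tr(\sigma)\notin\Tr(B)$.\qed
\end{proof}

\begin{corollary}[No Gaps]\label{cor:nogap}
In every model as in Definition~\ref{def:model}, the cost functions $\batches$, $\wid$, and $\threads$ have no gaps.
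\end{corollary}
\begin{proof}
Postponing creates one batch.
Every other batch stays open for at most as long as before.
So each of the three costs grows by at most one.
Apply Theorem~\ref{thm:local} to the budget of computations of cost at most $k$.\qed
\end{proof}

For $k=0$ we recover locality~\cite{BMM11,DMS17}.
Theorem~\ref{thm:local} also applies to porting between any two models of which one has the larger relation $\prec$.
For example, if a program has a PSO trace that is not a TSO trace, then it has one that arises from a TSO computation by postponing a single batch.

\section{Singularity at Every Level}\label{sec:single}
We now ask when one access can do the work of a batch.
A \emph{table} consists of finite non-empty sets of load modes and of store modes, a relation $T$ on modes, and a relation $T_\varphi\supseteq T$ for each of finitely many fences $\varphi$ without arguments.
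One of the fences is \texttt{scfence}, whose relation contains all pairs.
In the associated \emph{table model}, $a\po b$ gives $a\prec b$ exactly if one of (M1)--(M3) applies, or the pair of modes is in $T$, or it is in $T_\varphi$ for a fence $\varphi$ between $a$ and $b$.

\begin{definition}[Drag]
Modes $a,b,c$ form a \emph{drag} if, for $R=T$ or some $R=T_\varphi$,
\begin{enumerate}
\item $(a,c)\notin R$ and $(b,c)\notin T$, and
\item $(a,b)\in R$, or $a$ is a load mode and $b$ is a store mode.
\end{enumerate}
\end{definition}
In words, $c$ may overtake both $a$ and $b$, but $b$ can be made to wait for $a$, by the table or by a data dependency.
Delaying $a$ then drags $b$ along.

To \emph{defer} an access $q$ in a unit computation, turn its direct step into an issue step or delete its flush, and insert $[\{q\}]$ at a later position.

\begin{theorem}[Singularity]\label{thm:single}
For a table model, the following are equivalent.
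\begin{enumerate}
\item[(i)] Every non-robust program has a computation with a non-SC trace and exactly one delayed access.
\item[(ii)] The cost function $\delays$ has no gaps.
\item[(iii)] For every program $\prog$ and every budget $B$ of unit computations with $\Tr(B)\ne\Tr(\prog)$, some violation of $B$ arises from a member of $B$ by deferring one access.
\item[(iv)] The table has no drag.
\end{enumerate}
\end{theorem}

The main implication is from (iv) to (iii).
Without drags, accesses in the tail wait for each other only if they share an address.
In a minimal violation, the whole tail then accesses the address of $f$.
We swap two neighbors $p\cdot q$ and obtain a trace within the budget.
The pair is chosen so that, in every computation of the new trace, everything that has to follow $q$ already follows $p$.
Hence $q$ alone can be deferred to just behind $p$, which restores the violation.

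With one load mode $\ld$ and one store mode $\st$, PSO has $T=\{(\ld,\ld),(\ld,\st)\}$ and no drag.
This gives the singularity theorem of~\cite{DMS17}.
TSO has the drag $\st,\st,\ld$, and so does PSO with a store-store fence.
The table with $T=\emptyset$ has the drag $\ld,\st,\ld$.
The table with $T=\{(\st,\ld),(\st,\st)\}$, in which only loads are overtaken, has no drag.

Under TSO and PSO, a computation has \emph{capacity} $k$ if it is unit, delays only stores, and never has more than $k$ pending stores in one buffer.
There is one buffer per thread under TSO, and one per thread and address under PSO.

\begin{corollary}\label{cor:pso}
Under PSO, if capacity $k+1$ yields the same traces as capacity $k$, then capacity $k$ yields all traces.
\end{corollary}
\begin{proof}
Apply (iii) to the computations of capacity $k$.
The access deferred in the proof of (iii) lies in a tail.
So it is overtaken, and under PSO it is a store.
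The resulting violation has capacity $k+1$.\qed
\end{proof}

\section{Decision Procedures}
A program is \emph{finite-state} if $\DOM$ is finite.
In the following, $\DOM$ and the functions are listed explicitly, the table is part of the input, and $k$ is given in unary.

\begin{theorem}[Checking a Level]\label{thm:decide}
Consider finite-state programs under table models.
\begin{enumerate}
\item[(a)] Whether $\prog$ is $k$-robust is decidable in EXPSPACE.
\item[(b)] Given $k$ and a $k$-robust program, it is decidable in PSPACE whether some computation executes a given store instruction.
\item[(c)] For TSO and for PSO, it is PSPACE-complete to decide whether capacity $k$ yields all traces.
\end{enumerate}
\end{theorem}

By Corollary~\ref{cor:nogap}, part (a) only has to compare level $k+1$ with level $k$.
A level is accepted by a finite automaton that runs the program in program order and keeps a summary of each open batch.
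A second automaton guesses another division into batches and checks that it is compatible with the same trace.
In part (c) nothing has to be guessed, which saves an exponential.
This part also covers TSO, where the capacity has gaps, because Theorem~\ref{thm:local} crosses any gap with a single batch.

\begin{theorem}[Existence of a Level]\label{thm:undec}
For TSO and for PSO, it is undecidable whether a finite-state program is $k$-robust for some $k$.
\end{theorem}

Together with Theorem~\ref{thm:decide}(a), this shows that no computable function of the program bounds the least sufficient $k$.
The level cannot be fixed in advance and has to be recognized when it is reached.
Corollary~\ref{cor:nogap} says that it is reached at the first standstill.

\section{Discussion}
Locality and singularity turn out not to be special properties of SC.
In the models of Definition~\ref{def:model}, every budget that misses a trace misses one at the distance of one batch.
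In table models, the distance is one access exactly if there is no drag.

The results concern finite computations, and the language, like that of~\cite{DMS17}, has no read-modify-write commands.
They do not cover Power, which is not store-atomic, or ARMv8 and RISC-V, where loads may overtake unresolved branches.
Condition (M3) cannot simply be omitted.
Take $n\ge3$ threads, where thread $i$ loads all $x_j$ with $j\ne i$, asserts that they are $1$, and stores $1$ to $x_i$.
If nothing waits, the stores can go first.
Traces without a store are SC.
A trace with a store contains all stores, and then no two threads can both run in program order.
So the cost jumps from $0$ to at least $n-1$ batches.
We leave open whether a suitable cost function has no gaps when only loads are speculated, and whether the bound in Theorem~\ref{thm:decide}(a) is tight.

\appendix
\section{Missing Proofs}
\begin{proof}[of Lemma~\ref{lem:con}]
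Let $\sigma$ be a schedule with trace $G$.
It respects $\prec$ and the store order.
A source of $r$ from another thread lies in $V_\sigma(r)$, so it precedes $r$.
A store in conflict with $r$ does not lie in $V_\sigma(r)$.
So it follows $r$, and it is not $\po$-before $r$.
This shows that $\sigma$ respects $\to_G$.

Conversely, let $\pi$ respect $\to_G$.
Then $\pi$ is admissible and has the store order of $G$.
The source that a load $r$ has in $G$ lies in $V_\pi(r)$: either it is $\po$-before $r$, or a constraint places it before $r$.
A store in conflict with $r$ follows $r$ in $\pi$ and, as noted above, is not $\po$-before $r$.
So it is not in $V_\pi(r)$.
Hence $\pi$ has the sources of $G$.
It then has the same values as $\sigma$ and is a schedule.\qed
\end{proof}

\subsection{Locality}
\begin{proof}[of Proposition~\ref{prop:post}]
Let $G:=\Tr(\sigma)$ and $G':=\Tr(\sigma')$.
Let $\pi$ be the order in which $\rho\triangleright U$ performs the accesses.
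By Lemma~\ref{lem:con}, it suffices to show that $\pi$ respects $\to_G$.
Both $\pi$ and $\sigma$ end with $U$ in program order, and $\sigma$ respects $\to_G$.
So $\pi$ respects all constraints with an endpoint in $U$.
Outside $U$, the order $\pi$ agrees with the schedule of $\rho$, which respects $\to_{G'}$.
It remains to prove that $a\to_G b$ implies $a\to_{G'}^+b$ for $a,b\notin U$.

For $\prec$ and the store order, this holds because $\sigma$ and $\sigma'$ have the same skeleton and agree outside $U$.

Let $a=\src_\sigma(b)$ belong to another thread than $b$.
Since $a\notin U$ is the last element of $V_\sigma(b)$, this set does not meet $U$.
We have $V_{\sigma'}(b)\setminus U=V_\sigma(b)$.
Hence $\src_{\sigma'}(b)$ is $a$, in which case we are done, or it is a store $u\in U$ that follows $a$ in $\sigma'$.
As $u\notin V_\sigma(b)$, we do not have $u\po b$.
So $u$ is a source from another thread, and $a\to_{G'}u\to_{G'}b$.

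Let $a$ be a load in conflict with $b$ in $G$.
Then $a$ and all elements of $V_\sigma(a)$ precede $b$ in $\sigma$.
Since $b\notin U$, they all lie outside $U$, and they precede $b$ in $\sigma'$ as well.
Any further element of $V_{\sigma'}(a)$ precedes $a$ in $\sigma'$, and hence it precedes $b$.
So $b$ follows all of $V_{\sigma'}(a)$, and $a\to_{G'}b$ is a conflict.\qed
\end{proof}

\subsection{Singularity}
\begin{proof}[of Theorem~\ref{thm:single}]
\textbf{(iii) implies (ii).}
Splitting a flush into consecutive singleton flushes changes neither the trace nor the number of delays.
So the unit computations with at most $k$ delays form a budget whose traces are $\Tr^{\delays}_k(\prog)$.
Deferring an access adds at most one delay.

\smallskip\noindent\textbf{(ii) implies (i).}
This is the case $k=0$.

\smallskip\noindent\textbf{(i) implies (iv).}
Assume there is a drag, and take three distinct addresses $x,y,z$.
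Thread $t_1$ executes accesses $a,b,c$ with the modes of the drag, to $x,y,z$ in this order.
If $R=T_\varphi$, there is a fence $\varphi$ between $a$ and $b$.
If $a$ is a load and $b$ is a store, then $b$ writes the value loaded by $a$.
All other stores write constants.
Thread $t_2$ executes a store $s_z$ to $z$, an \texttt{scfence}, and a store $s_x$ to $x$.
The relation $\prec$ consists of $a\prec b$ and $s_z\prec s_x$.

The trace $G$ of the schedule $c\cdot s_z\cdot s_x\cdot a\cdot b$ has the constraints $c\to_G s_z\to_G s_x\to_G a$.
So it is not SC, and the program is not robust.
Now take any schedule in which $c$ does not overtake $a$.
Moving $b$, if present, directly behind $a$ preserves the trace, because $b$ is the only access to $y$.
The result respects the program order.
Hence every computation with a non-SC trace performs $c$ before $a$, and so also before $b$.
It delays both $a$ and $b$, which refutes (i).

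\smallskip\noindent\textbf{(iv) implies (iii).}
Choose a schedule $\sigma=\alpha\cdot f\cdot\beta$ that violates $B$ and minimizes $(|\sigma|,|\beta|,\ell)$ lexicographically.
Here $\ell$ is the position of the first load in the tail $\beta$, and $0$ if there is none.
Let $G:=\Tr(\sigma)$.
By Lemma~\ref{lem:tail}(ii), $\beta$ is not empty.

\smallskip\noindent\emph{Claim 1. If $a$ is in $\beta$ and $a\prec b$, then (M1) applies to $a$ and $b$.}
Access $b$ follows $a$, so it is in $\beta$.
The final access $c$ of their thread precedes both in $\sigma$.
Thus $a\po b\po c$, $a\not\prec c$, and $b\not\prec c$.
If (M3) applied to $a$ and $b$, it would also apply to $a$ and $c$.
If $a\prec b$ were due to $T$ or to a fence $\varphi$ between them, the modes of $a,b,c$ would form a drag with $R=T$ or $R=T_\varphi$.
If (M2) applied, there would be a store $w$ whose value depends on the load $a$.
Then $a\prec w$, so $w$ is in $\beta$, and the modes of $a,w,c$ would form a drag with $R=T$.
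Only (M1) remains.

\smallskip\noindent\emph{Claim 2. All accesses in $\beta$ have the address $x$ of $f$.}
Otherwise, move the first access of $\beta$ with another address in front of $f$.
It passes only accesses to $x$.
It waits for none of them, by Claim~1 and because $f$ is final.
All other constraints relate accesses to the same address.
By Lemma~\ref{lem:con}, the result is a schedule with trace $G$.
Its tail is shorter, a contradiction.

\smallskip
Let $q$ be the first load in $\beta$ if there is one, and the first access of $\beta$ otherwise.
Let $p$ be the predecessor of $q$ in $\sigma$.
Either $p=f$, or $p$ is a store in $\beta$ and $q$ is a load.
In both cases $p\not\prec q$, in the latter by Claim~1.
By Lemma~\ref{lem:tail}(i), swapping $p$ and $q$ yields a schedule $\sigma'$.
The swap shortens the tail if $p=f$, and it decreases $\ell$ otherwise.
So $G':=\Tr(\sigma')$ is the trace of some $\rho\in B$.
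In particular, $G'\ne G$.
We will show:
\begin{enumerate}
\item[(1)] every constraint of $G$, except for one from $p$ to $q$, is contained in $\to_{G'}^+$;
\item[(2)] $q\to_{G'}p$;
\item[(3)] $q\to_G b$ implies $p\to_{G'}^+b$.
\end{enumerate}
This suffices.
By (2), $\rho$ performs $q$ before $p$.
Defer $q$ to the position directly after $p$ is performed.
Constraints of $G$ that do not start in $q$ then hold by (1) and by construction.
Those that start in $q$ hold by (3).
By Lemma~\ref{lem:con}, the result is a computation with trace $G$.

\smallskip\noindent\emph{Case 1: $q$ is a load.}
The swap can only change the source of $q$.
As $G'\ne G$, access $p$ is a store, it is the source of $q$ in $\sigma$, and it is not $\po$-before $q$.
So $V_{\sigma'}(q)$ consists of the stores to $x$ that precede $p$.
In $G'$, the load $q$ is therefore in conflict with $p$ and with all later stores.
This gives (1) and (2).
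For (3), note that $b$ follows $q$ in $\sigma$ and so has address $x$.
If $b$ is a store, it follows $p$ in the store order.
If $b$ is a load, then $q\prec b$, and by Claim~1 there is no store to $x$ between $q$ and $b$ in the run.
So every store to $x$ that is $\po$-before $b$ lies in $V_{\sigma'}(q)$ and precedes $p$.
Since $p$ precedes $b$ in $\sigma'$, the source of $b$ in $G'$ is $p$ or a later store.
This source belongs to another thread than $b$, and $p\to_{G'}^+b$ follows.

\smallskip
In the remaining cases, $q$ is a store.
Then $p=f$ and $\beta$ contains only stores.
Every $b$ with $q\to_G b$ is a store to $x$ that follows both $p$ and $q$ in $\sigma'$.
All loads other than $f$ lie in $\alpha$ and keep their sources.

\smallskip\noindent\emph{Case 2: $q$ and $p$ are stores.}
The store order changes exactly in the pair $p,q$.
This gives (2) and (3).
The store $p$ is final and follows all loads in $\sigma$, so it is not a source.
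Hence every conflict of $G$ is a conflict of $G'$, which gives (1).

\smallskip\noindent\emph{Case 3: $q$ is a store and $p$ is a load.}
The swap can only change the source of $p$.
As $G'\ne G$, we have $\src_{\sigma'}(p)=q$, and $q$ is not $\po$-before $p$.
So $q$ is a source from another thread, which gives (2).
In $G'$, the load $p$ is in conflict with all stores to $x$ after $q$, which gives (3).
In $G$, the source of $p$, if any, is the predecessor $w$ of $q$ in the store order, and $w\to_{G'}q\to_{G'}p$.
The conflicts of $p$ in $G$ lead to $q$ and to the later stores.
The latter are conflicts of $G'$.
This gives (1).\qed
\end{proof}

\section{Details of the Decision Procedures}
Call a nondeterministic word automaton \emph{small} if its states and letters have polynomially many bits, and its initial states, final states, and transitions can be recognized in polynomial space.
Small automata are closed under products.
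By the usual on-the-fly constructions, emptiness is in PSPACE and inclusion is in EXPSPACE.

\subsection{Computations as Words}
Consider a computation of width at most $K$.
Give every batch a \emph{slot} in $\{1,\dots,K\}$ that is free in its thread when the batch is opened.
Direct steps get slot $0$.
The encoding has one letter for every step and every flush.
The other commands of a run get one letter each, placed directly before the next access of the run.
The letter of a command shows the thread, the instruction, and the address annotation.
For an access, it also shows the value and the slot.
For a load, it has a bit \emph{own} that tells whether the source belongs to the same thread.
The letter of a flush shows the thread and the slot.
An access with a non-zero slot is performed by the next flush with its thread and slot.
We write $a<b$ if $a$ is performed before $b$.

Consider a graph with a constant number of nodes at each position of the word.
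Call it \emph{walkable} if its edges are given by a nondeterministic two-way automaton with polynomially many states.
This means that $(u,v)$ is an edge exactly if the automaton can walk from the position of $u$ to that of $v$, starting and ending in states designated for the kinds of $u$ and $v$.

\begin{lemma}\label{lem:walk}
Acyclicity of a walkable graph is decided by a deterministic small automaton.
\end{lemma}
\begin{proof}
We use Shepherdson's construction~\cite{She59}.
Add a special move from the end state for each kind of node to the start state for this kind.
The graph has a cycle if and only if the configurations of the two-way automaton have a cycle with a special move.
After reading a prefix, store two bits for each pair of states at its last position.
The first tells whether the states are connected by a path within the prefix, and the second whether there is such a path with a special move.
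The bits for the next position follow by transitive closure from the old bits and the last two letters.
A cycle is detected when its rightmost position is read.\qed
\end{proof}

The relation $\prec$ is walkable from left to right.
For the table and for (M1), the walk remembers a thread, a mode, a fence, and an address.
For (M2) and (M3), it also follows a dependency by remembering one register.
The relation $<$ is walkable, too.
From $a$, either move to a later member of its batch, or go to the position where $a$ is performed and continue to the right.
In the latter case, stop at a direct step, or choose a flush and walk back to a member of its batch.

For the trace $G$ of the word, let $\Rightarrow$ consist of $\prec$ and of the following pairs of accesses with the same address and \emph{different} threads, where $w,w'$ are stores and $r$ is a load:
\begin{itemize}
\item $w\Rightarrow w'$ if $w<w'$;
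\item if \emph{own} is not set for $r$, then $w\Rightarrow r$ if $w<r$, and $r\Rightarrow w$ if $r<w$;
\item if \emph{own} is set for $r$, then $r\Rightarrow w$ if $w_r<w$, where $w_r$ is the last store to the address before $r$ in its run.
\end{itemize}
This relation is walkable.
It contains $\to_G$, since constraints within one thread belong to $\prec$ by (M1).
Its only additional pairs lead from a store $w$ to a load $r$, where $w\to_G\src(r)\to_G r$.
So $\Rightarrow$ and $\to_G$ have the same transitive closure.

\begin{lemma}\label{lem:aut}
A small automaton $A_K$ accepts exactly the encodings of the computations of width at most $K$.
\end{lemma}
\begin{proof}
The automaton keeps the label and the registers of each thread.
It executes the commands in the order of the word, using the load values shown in the letters.
It checks asserts, addresses, and stored values.
It also checks that only occupied slots are flushed and that all slots are empty at the end.
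Admissibility means that the union of $\prec$ and $<$ is acyclic, which it checks by Lemma~\ref{lem:walk}.

It remains to verify the value and the bit of each load.
For each address, the automaton keeps the value and the thread of the last performed store.
We call this the memory.
For each occupied slot and each address, it keeps the last value stored in the batch, and it copies these values to the memory at the flush.
For each thread and address, it keeps the slot of the most recent store while that store is pending.
When a batch is opened, it guesses its place in the flush order of the open batches of the thread.
The guess is verified at the flushes.

Now consider a load $r$, and let $w$ be the most recent store of its thread to its address.
Suppose $w$ is pending, and $r$ is direct or its batch is flushed no later than that of $w$.
Then $w$ is the source of $r$, and the letter is checked at once.
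Otherwise, all earlier stores of the thread to this address are performed before the direct step or the flush of $r$.
So $r$ reads the memory as it is just before that point.
A direct load is checked at once.
For a delayed load, the claimed value and bit are recorded under its slot and address, and they are checked at the flush before the memory is updated.
Contradictory records lead to rejection.
In an accepted word, the values shown satisfy the equations that define the values of the enumeration.
So they are these values, and the enumeration is a schedule.\qed
\end{proof}

\subsection{Checking a Level}
\begin{proof}[of Theorem~\ref{thm:decide}]
(a) We build a small automaton $C$ that accepts a word of $A_{k+1}$ if and only if its trace $G$ is in $\Tr^{\wid}_k(\prog)$.
It guesses a new slot in $\{0,\dots,k\}$ for every access.
It also marks some accesses with a non-zero new slot, including the first one for each thread and slot.
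A \emph{new batch} consists of a marked access and the following accesses with the same thread and new slot, up to but excluding the next marked one.

Define a graph $H$ with a node $s(a)$ for the step of each access and a flush node for each new batch.
The flush node sits at the position of the marked access.
Let $\perf(a)$ be $s(a)$ if the new slot of $a$ is $0$, and the flush node of its new batch otherwise.
The edges lead
\begin{enumerate}
\item from $s(a)$ to $s(b)$ if $a\po b$;
\item from $s(a)$ to $\perf(a)$ if the new slot of $a$ is not $0$;
\item from the flush node of a new batch to $s(b)$, where $b$ is the next marked access with the same thread and new slot;
\item from $\perf(a)$ to $\perf(b)$ if $a\Rightarrow b$ and $a,b$ are not in the same new batch.
\end{enumerate}
A pair $a\Rightarrow b$ can lie in one batch only if $a\prec b$.
The walk for $\prec$ goes from left to right, so it can watch for marks and recognize this case.
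Hence $H$ is walkable.

A topological order of $H$ is a sequence of steps and flushes.
By the edges of type 3, its width is at most $k$.
It respects $\Rightarrow$, because the pairs inside a batch are in program order.
By Lemma~\ref{lem:con}, it is a computation with trace $G$.
Conversely, take a computation with trace $G$ and width at most $k$.
Assign slots as in the encoding and mark the first member of each batch.
The computation is then a topological order of $H$.
So $C$ accepts if $H$ is acyclic, using Lemma~\ref{lem:walk}.
By Corollary~\ref{cor:nogap}, $\prog$ is $k$-robust if and only if $L(A_{k+1})\subseteq L(C)$.

(b) Check whether $A_k$ accepts a word that contains the instruction.

(c) The computations of capacity $k$ form a budget $B$.
Their width is at most $K:=k\cdot|\DOM|$.
By Theorem~\ref{thm:local}, if $B$ has a violation, it has one of width at most $K+1$.

Let $a\prec_k b$ if $a$ is a store, $a\po b$, and at least $k$ stores for the buffer of $a$ lie strictly between them in the run.
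A schedule belongs to a computation of capacity $k$ if and only if it respects $\prec_k$.
Indeed, the stores of one buffer are performed in program order.
If $a\prec_k b$ and $b$ overtakes $a$, then $k+1$ of them are pending when $b$ is performed.
Conversely, at any point of the lazy computation, all pending stores of a thread are overtaken by one common access $b$.
If $k+1$ of them were in one buffer, the oldest one, $a$, would satisfy $a\prec_k b$.

By Lemma~\ref{lem:con}, a trace is therefore in $\Tr(B)$ if and only if the union of $\Rightarrow$ and $\prec_k$ is acyclic.
This union is walkable, with a counter up to $k$.
The automaton of Lemma~\ref{lem:walk} is deterministic, so its complement is small.
We test the product of this complement and $A_{K+1}$ for emptiness.

Hardness holds for $k=0$.
Reachability of a label is PSPACE-hard for a single thread that computes on Boolean registers.
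At the target label, let this thread store to $x$ and then load $y$.
Add a second thread that stores to $y$ and then loads $x$.
Under TSO and under PSO, this program is robust if and only if the label is unreachable.\qed
\end{proof}

\subsection{Existence of a Level}
\begin{proof}[of Theorem~\ref{thm:undec}]
A lossy channel system $L$ is a finite automaton that sends and receives messages over finitely many FIFO channels.
The channels are initially empty and may lose messages at any time.
It is undecidable whether the lengths of the reachable channel contents are bounded~\cite{Mayr03}.
We add a state that can be entered from every state and has a loop for every receive operation, and no other transitions.
This does not affect boundedness.

We encode $L$ along the lines of~\cite{ABBM10}.
Messages are non-zero values, and each channel $c$ has two addresses $x_c$ and $y_c$.
A main thread $t$ follows the automaton, and each channel has a relay thread $t_c$ that runs in a loop:
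\begin{align*}
\text{send }m:\quad &\mem{x_c}\leftarrow m;\ \mem{x_c}\leftarrow 0\\
\text{receive }m:\quad &r\leftarrow\mem{y_c};\ \asrt r=m;\ r\leftarrow\mem{y_c};\ \asrt r=0\\
t_c:\quad &r\leftarrow\mem{x_c};\ \asrt r\ne0;\ \mem{y_c}\leftarrow r;\\
&r\leftarrow\mem{x_c};\ \asrt r=0;\ \mem{y_c}\leftarrow 0.
\end{align*}
Every address has one writer and one reader.
Loads are performed in program order, and a reader sees $0$ between two messages.
So every message is relayed and received at most once, and the order of the messages is preserved.
We show that $L$ is bounded if and only if the program is $k$-robust for some $k$.

Suppose that channels never hold more than $n$ messages.
Consider any point in a lazy computation.
Such a computation delays only stores.
Call an operation of $t$ complete if both its accesses have had their steps.
Every complete receive obtains its message from an earlier send.
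If we let the skipped messages be lost, the complete operations form a run of $L$.
After this run, channel $c$ holds all messages sent after the one last received, so there are at most $n$ of them.
Stores to one address are performed in order.
Hence a pending store to $x_c$ or $y_c$ belongs to one of these messages, to the message last received, or to a send in progress.
So at most $2n+4$ stores per address are pending, which bounds the width.

Suppose that $L$ is unbounded, and fix $n$.
There is a run of $L$ in which some channel $c$ holds $n$ messages that are then all received in the added state.
We may assume that messages that are never received are lost when they are sent.
The program simulates this run under TSO, and hence under PSO.
Thread $t$ uses only direct steps.
A lost message is ignored by the relay.
For any other message, the relay reads each of the two stores right after it is performed, and issues its own two stores.
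These are flushed one at a time, just before the two loads of the matching receive.

Take any computation with the resulting trace.
For the $j$-th of the $n$ messages, let $s_j$ be its store to $x_c$ and $r_j$ the load that reads it.
Let $s'_j$ be its store to $y_c$ and $r'_j$ the load that reads it.
The constraints force $s_j<r_j<s_{j+1}$ and $s'_j<r'_j<s'_{j+1}$.
In both chains, the loads belong to another thread than the stores.
So no two $s_j$ share a batch, and neither do two $s'_j$.

Consider the point just before the step of $r'_1$.
All $s_j$ have had their steps, and none of $s'_2,\dots,s'_n$ has been performed.
Let exactly $p$ of the $s'_j$ have had their steps.
Then $t_c$ has at least $p-1$ open batches.
For $j\ge p+2$, we have $s'_{p+1}\po r_j$, so $r_j$ has not been performed.
Hence $s_{p+3},\dots,s_n$ are pending, and $t$ has at least $n-p-2$ open batches.
The width is therefore at least $(n-3)/2$.
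As $n$ is arbitrary, the program is not $k$-robust for any $k$.\qed
\end{proof}

\end{document}
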